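# Tight Bounds for Pipelined Hierarchical Entity Resolution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical entity resolution groups $n$ records into entities and arranges the entities in a hierarchy of types, using an equality oracle and a triplet oracle. Galhotra, Firmani, Saha and Srivastava interleave the two oracles, because using one after the other can be slow. We determine how much interleaving is needed. We consider error-free oracles and strategies that always recover the hierarchy, and we assume nothing about similarity scores. The *overhead* of a strategy is the worst ratio of its expected number of queries to $\mathrm{OPT}+n\log n$, where $\mathrm{OPT}$ is the cost of the best interleaved strategy for the shape of the hidden hierarchy.

For every number and order of single-oracle stages, we find the least overhead up to an absolute constant. For deterministic pipelines with $2,3,4,5,6,7,\dots$ stages it is $n^{1/a}$, up to logarithmic factors, with $a=1,2,4,5,8,9,\dots$. Constant overhead takes $\Theta(\sqrt{\log n})$ stages. With randomization, the three stages triplet–equality–triplet already give constant overhead, while the opposite order gives $\Theta(n^{1/3}/\log n)$ and two stages give $\Theta(n/\log n)$.

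## 1 INTRODUCTION

A product catalog is most useful when its records are grouped into entities and the entities are placed under types and subtypes. Galhotra, Firmani, Saha and Srivastava [8] call the recovery of this structure *hierarchical entity resolution* (ER). They use an *equality* oracle, which says whether two records describe one entity, and a *triplet* oracle, which says which of three records, if any, is the odd one out.

Consider 1,000 listings of cables, and suppose that no triplet asked so far has had an odd one out. The listings might all describe one cable, which 999 equality queries would confirm. They might also describe 1,000 different cables. In that case any two could form a subtype, and ruling this out takes at least 166,500 triplet queries. Triplet queries cannot tell which case holds, and equality queries cannot find the subtype. A strategy therefore has reason to move between the oracles. Each move has a price when the oracles are different teams, crowdsourcing tasks or models.

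**Related problems.** The query complexity of flat ER and of tree reconstruction is well understood [2, 4, 5, 7, 11]. For flat ER, the effect of limiting the number of parallel rounds has also been studied [4, 6]. These problems have a single oracle. We allow unlimited adaptivity and limit only the number of changes of oracle.

**Limitations of existing bounds.** The strategy `Hero` of [8] may change oracle at every record. Its design is motivated by the observation that two particular two-stage pipelines can take quadratically many queries. This leaves open whether better two-stage pipelines exist, whether a third stage helps, and how far the number of changes can be reduced.

**Our contributions.** We answer these questions with matching lower and upper bounds. A *schedule* lists the stages of a pipeline, with $\mathsf T$ for triplet and $\mathsf E$ for equality. Table 1 shows the first cases.

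- Our main result is a lower bound for deterministic pipelines under every schedule. Any fixed number of stages loses a polynomial factor, and constant overhead requires $\Omega(\sqrt{\log n})$ stages.
- We give a deterministic pipeline, `Park`, that matches the bound under every schedule.
- We settle the randomized case. The schedule $\mathsf{TET}$ has constant overhead, and the other schedules with at most three stages lose a polynomial factor.

| Schedule | Deterministic | Randomized |
|---|---|---|
| $\mathsf{TE}$, $\mathsf{ET}$ | $n/\log n$ | $n/\log n$ |
| $\mathsf{ETE}$ | $n^{1/2}/\log n$ | $n^{1/3}/\log n$ |
| $\mathsf{TET}$ | $(n/\log n)^{1/2}$ | $1$ |
| $\mathsf{TETE}$ | $(n/\log^2 n)^{1/4}$ | $1$ |
| $\mathsf{TETET}$ | $(n/\log^2 n)^{1/5}$ | $1$ |
| $\mathsf{TETETE}$ | $(n/\log^3 n)^{1/8}$ | $1$ |

**Table 1: Least overhead of an always-correct pipeline, up to constant factors.**

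All results concern exact recovery from error-free oracles. Our algorithms use no similarity scores. Our lower bounds apply to any guarantee that must hold whatever the scores are, since the scores may be constant. We do not analyze progressive F-score.

**Outline.** Section 2 defines the problem and Section 3 explains the main ideas. Section 4 gives the strategies, Section 5 states the bounds, and Section 6 discusses earlier work. Appendix A proves the lower bounds and Appendix B the upper bounds.

## 2 PROBLEM DEFINITION

Let $V$ be a set of $n\ge4$ records and let $L=\lceil\log_2 n\rceil$. Hierarchies and oracles are as in [8].

*Definition 2.1 (Hierarchy).* A hierarchy is a rooted tree with leaf set $V$ whose internal nodes are labelled *entity* or *type*. An entity has one or more children, all of them records. A type has two or more children, none of them records.

We identify a node with the set of records below it. Whenever a construction produces a type with one child, that type is dropped. In particular, the root is an entity if all records describe the same thing. A hierarchy is *binary* if every type has two children; its entities may have any size. The hidden hierarchy is $H^*$.

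*Definition 2.2 (Oracles).* The equality query $q_e(x,y)$ returns `yes` if $x$ and $y$ lie in one entity and `no` otherwise. The triplet query $q_t(x,y,z)$, on distinct records, returns one of them if some node contains the other two but not that one. Otherwise it returns $\phi$.

A *strategy* asks queries adaptively and outputs $H^*$ with its labels. It must be correct for every hierarchy and every outcome of its coins. Its *cost* on a hierarchy is its expected number of queries.

*Definition 2.3 (Pipeline).* A schedule $w$ is an alternating word over $\{\mathsf T,\mathsf E\}$ of length at least two. A $w$-pipeline is a strategy that runs one stage for each letter of $w$ and uses only that letter's oracle during the stage. The strategy decides when each stage ends, and a stage may be empty.

Some hierarchies force $\Omega(n^2)$ queries on every strategy, so we compare strategies shape by shape, in the manner of [1]. Let $\mathrm{OPT}(H)$ be the infimum, over all strategies, of the average cost on $H$ with its records permuted uniformly at random. The competing strategy may interleave freely and may be tailored to the shape of $H$. The *overhead* of a strategy is
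$$\max_H\ \frac{\mathrm{cost}(H)}{\mathrm{OPT}(H)+nL}.$$
The term $nL$ grants the $O(n\log n)$ budget that [8] aims for. Including it only strengthens the lower bounds.

*Definition 2.4 (Weight).* A type $v$ whose children have sizes $n_1,\dots,n_d$ has weight $c(v)=\sum_{i<j}\min(n_i,n_j)$. Let $C(H)$ be the total weight of the types of $H$, and let $B(H)=C(H)+nL$.

*Example 2.5.* If the cables of Section 1 form one entity, then $C(H)=0$. If they are 1,000 entities under one type, then $C(H)=\binom{1000}{2}$. Every triplet query returns $\phi$ in both cases.

Theorem 5.1 shows that $B(H)=\Theta(\mathrm{OPT}(H)+nL)$, so we can measure costs against $B(H)$.

**Problem 1 (Pipelined Hierarchical ER).** *Given $n$ and a schedule $w$, find the least overhead of a $w$-pipeline.*

## 3 OVERVIEW

Fix an integer $\rho\ge1$, to be thought of as the overhead, and put $t_i=\rho^iL$.

**Adversary.** We ignore constant factors in this paragraph. In a first triplet stage the adversary always answers $\phi$. The records could form one entity, so the pipeline can afford only $t_1$ queries per record. In the equality stage the adversary always answers `no`. The answers can still be explained by a hierarchy of weight $t_1n$, so the pipeline can afford only $t_2$ queries per record. The adversary then finds groups of $n/t_2$ records with no query inside them and turns these into entities, keeping the weight at $t_1n$. The original situation now recurs inside each group, with a budget that is $\rho$ times larger. The groups shrink by $t_2$, then by $t_3$, and so on. The pipeline can finish only when they are small enough to search exhaustively.

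**Exponents.** Let $w$ have $j$ triplet stages. Let $h_0=1$ if $w$ starts with $\mathsf E$, and $h_0=2$ otherwise. Define $a=a(w)$ and $b=b(w)$ as the exponents in
$$\rho^aL^b=\Big(\prod_{h=h_0}^{j}t_h\Big)\times\begin{cases}1&\text{if $w$ ends with }\mathsf T,\\ t_j&\text{if $w$ ends with }\mathsf E.\end{cases}\tag{1}$$

| $w$ | $(\mathsf{ET})^k$ | $(\mathsf{TE})^k$ | $(\mathsf{TE})^k\mathsf T$ | $(\mathsf{ET})^k\mathsf E$ |
|---|---|---|---|---|
| $a$ | $k(k+1)/2$ | $k(k+3)/2-1$ | $k(k+3)/2$ | $k(k+3)/2$ |
| $b$ | $k$ | $k$ | $k$ | $k+1$ |

**Table 2: The exponents in (1), for $k\ge1$.**

**`Park` strategies.** The matching algorithm inserts records into a tree. When a node that might be an entity collects $t_i+2$ children, it sets $t_i$ of them aside. If the node is an entity, these records need no more work. If it is a type, they lie in different children and account for $\binom{t_i}{2}$ of its weight, which pays for inserting them again. The randomized version adds a cheap test. A type is likely to escape this test only if its weight is large enough to pay for exhaustive search.

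## 4 ORACLE STRATEGIES

### 4.1 Auxiliary Methods

The strategies keep a set $U$ of placed records and the tree $H_U$, obtained by restricting $H^*$ to $U$ and suppressing all nodes with one child. Each internal node of $H_U$ is a node of $H^*$, namely the lowest common ancestor of its leaves. It is *open* until the strategy labels it. Its children are kept in a list.

**Identify branch.** `IdentifyBranch`$(x,v)$ adapts the routine of that name in [8]. For each child $u$ of $v$ in list order, it asks $q_t(x,y,y')$, where $y$ is a leaf below $u$ and $y'$ is a leaf below another child of $v$.

- On answer $x$, it returns "outside".
- On answer $y'$, it returns $u$.
- On any other answer, it *skips* $u$.

If all children are skipped, it returns "new child". The child that is found or created moves to the front of the list.

**Insert.** `Insert`$(x)$ is the centroid search of [5, 7, 11]. It starts with a set $R$ of candidate nodes. This is the set of all internal nodes of $H_U$, unless $x$ comes with a *start node* known to contain it. In that case $R$ consists of the start node and its internal descendants.

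The routine picks $v\in R$ whose removal splits $R$ into components of size at most $|R|/2$, and calls `IdentifyBranch`$(x,v)$. On "new child" it attaches $x$ to $v$. Any other result names an edge at $v$, counting an imaginary edge above the root, and $R$ is replaced by its component across that edge. If there is no such component, the edge is subdivided by a new open node, to which $x$ is attached. The new node inherits the list position of the child it replaces. The first two records need no queries.

**Remove duplicates.** `Dedup`$(S,t)$ is the algorithm of Misra and Gries [12]. It scans $S$ and keeps piles of equal records. Each record is compared with one record of each pile, and joins the matching pile or starts a new one. Whenever there are $t$ piles, one record is taken off each. A second scan compares every record of $S$ with one record of each remaining pile, which finds these entities completely. All but one record of each such entity are then *discarded* as known duplicates. A placed record is kept when there is one. Records that have not been discarded are *surviving*.

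### 4.2 `Park` algorithms

An open node may *park* some of its children, which removes them from $U$. The node *holds* its leaf children and its parked records. To *release* a node is to put its surviving parked records on a worklist, with that node as their start node.

**Algorithm 1** `Park`

```
Require: records V, schedule w with j triplet stages, integer ρ ≥ 1
 1: m ← n
 2: if w starts with E then Dedup(V, t_1); m ← max(1, n/t_1)
 3: put all surviving records on the worklist
 4: for i = 1, ..., j do
 5:   while the worklist is not empty do               // triplet stage
 6:     remove a record x from it; Insert(x)
 7:     label "type" and release every open node that has an
          internal child or holds more than m records
 8:     if an open node has t_i + 2 children then park t_i of them
 9:   if w has a further stage then                    // equality stage
10:     for each open node v do
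11:       if q_e(two children of v) = yes then label v "entity"
12:       else
13:         if v has parked records then Dedup(records held by v, t_{i+1})
14:         label v "type" and release it
15:     m ← max(1, m/t_{i+1})
16: give each leaf without an entity parent an entity of its own
17: return the tree, with parked and discarded records restored
```

**Extension to $\mathsf{TET}$ with randomization.** `Park-R` runs Algorithm 1 with $w=\mathsf{TET}$ and $\rho=1$, with three changes.

1. Before the first stage ends, it tests each open node $v$ that has parked records, once. Let $v$ hold $s$ records and let $y,y'$ be two of its children. In each of $s$ trials, it draws held records $x,x'$ independently and uniformly, and asks whichever of $q_t(x,x',y)$ and $q_t(x,x',y')$ involve three distinct records. If some answer is not $\phi$, it labels $v$ a type, releases it, and runs lines 5–8 before the next test.
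2. Line 13 calls `Dedup` with $t$ equal to the number of records held.
3. The last stage uses $m=1$.

**The schedule $\mathsf{ETE}$.** `Sample` picks each record independently with probability $\theta=n^{-1/3}$ and asks all equality queries among the picked records. An entity with at least two picked records is *witnessed*. The triplet stage first inserts two records of each witnessed entity and labels their parent an entity. It then inserts all other records, without parking. If the first query at a labelled entity shows that a record lies inside it, the record is discarded as a duplicate. Nodes with an internal child are labelled types. The last stage labels each remaining open node with one equality query.

## 5 THEORETICAL ANALYSIS

All statements refer to the always-correct strategies and error-free oracles of Section 2. Hidden constants depend on neither $n$ nor $w$. We first identify the cost of unrestricted interleaving.

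**Theorem 5.1.** *Every hierarchy satisfies $C(H)/24\le\mathrm{OPT}(H)\le80B(H)$.*

### 5.1 Deterministic Pipelines

Let $w$ be a schedule, let $a$ and $b$ be as in Table 2, and let $\rho\ge1$ be an integer.

**Theorem 5.2 (Lower bound).** *If a deterministic $w$-pipeline asks at most $\rho B(H)$ queries on every hierarchy $H$, then $n\le(1000\rho)^aL^b$.*

**Theorem 5.3 (Upper bound).** *If $n\le\rho^aL^b$, then `Park` is a deterministic $w$-pipeline that asks at most $40\rho B(H)$ queries on every hierarchy $H$.*

**Corollary 5.4.** *The least overhead of a deterministic $w$-pipeline is*
$$\Theta\big(1+(n/L^b)^{1/a}\big).$$
*In particular, $\Theta(\sqrt{\log n})$ stages are necessary and sufficient for a deterministic pipeline to have overhead $O(1)$, where the constant in the necessary number depends on the overhead allowed.*

*Proof.* By Theorem 5.1, the overhead is within constant factors of $\max_H\mathrm{cost}(H)/B(H)$. This ratio is $\Omega(1)$ on a single type over $n$ singleton entities, again by Theorem 5.1. The formula now follows from Theorems 5.2 and 5.3.

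A schedule with $r$ stages has $a=\Theta(r^2)$ and $b\le r$. Constant overhead therefore forces $\log n\le O(r^2)+r\log L$, so $r=\Omega(\sqrt{\log n})$. Conversely, $a\ge L$ gives $n^{1/a}\le2$. □

### 5.2 Randomized Pipelines

**Theorem 5.5.** *The least overhead of a randomized $w$-pipeline is*

- $\Theta(n/\log n)$ *if $w$ is $\mathsf{TE}$ or $\mathsf{ET}$;*
- $\Theta(n^{1/3}/\log n)$ *if $w$ is $\mathsf{ETE}$;*
- $\Theta(1)$ *for every other schedule.*

Thus, when similarity scores carry no information, no interleaved strategy improves on a three-stage pipeline by more than a constant factor and an additive $O(n\log n)$, on any shape of hierarchy.

## 6 RELATED WORK

**Hierarchical ER.** The closest work is [8], which supplies the model and raises the comparison with pipelines. Parking is related to its device of placing a record tentatively and returning to it later. Its Lemma C.12 bounds the number of triplet queries from below by the sum of squared degrees, up to a constant. A type with $d$ children has $c(v)\ge\binom d2$, so Theorem 5.1 refines that bound for types by accounting for the sizes of the children. We know of no earlier lower bound for general pipelines in this model.

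**Hierarchy Construction.** Binary trees can be learned with $O(n\log n)$ triplet queries [7, 11]. Brodal et al. [5] give the tight deterministic worst-case bound $\Theta(nd\log_dn)$ for degree $d$. Bastide and Groenland [2] prove randomized lower bounds of that order for distance queries. We take centroid insertion from this literature. The pairwise analysis of move-to-front lists in Claim 6 is due to Bentley and McGeoch [3], and the test in `Park-R` is a collision test of the kind used by Goldreich and Ron [9].

**Querying in stages.** Black, Mazumdar and Saha [4] determine the deterministic cost of learning a partition in any constant number of parallel rounds, and reach the optimal cost in $O(\log\log n)$ rounds. Chakrabarty, Dudeja and Saulpic [6] obtain nearly optimal randomized algorithms with constantly many rounds. Like the adversaries of Valiant [13] and of [4], ours retreats to independent sets of the query graph. It must in addition keep the hierarchy light, because the pipeline's budget grows with the weight. The order in which two oracles are used has also been studied for complexity classes [10].

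## 7 CONCLUSION

We determined the overhead of pipelined hierarchical ER under every schedule, for always-correct strategies without assumptions on similarity. A deterministic strategy with constant overhead can make do with $\Theta(\sqrt{\log n})$ changes of oracle and no fewer. A randomized one needs exactly two, and with two it must start with triplets. It remains open how the tradeoff changes under informative similarity scores or under a progressive objective.

## A HARDNESS

We first collect three tools. We then prove Theorem 5.2 and the lower bounds of Theorems 5.5 and 5.1. A query is *internal* to a set if all its records lie in that set.

**Claim 1.** *(i) Give the children of a type $v$ distinct nonnegative integers, and let $\alpha(x)$ be the integer of the child containing $x$. Then $c(v)\le\sum_{x\in v}\alpha(x)$. (ii) In any hierarchy, the types with two children have total weight at most $nL$.*

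*Proof.* For (i), charge each pair of children to the records of the one with the larger integer. For (ii), charge each such type to the records of its smaller child. The node containing a record at least halves in size at each charge. □

**Claim 2.** *Replacing an entity $S$ of $H$ by a hierarchy $G$ on $S$ increases the weight by $C(G)$ and changes only answers to queries internal to $S$.*

*Proof.* The set $S$ remains a node, and all nodes outside it keep their records. A triplet with exactly two records in $S$ returns the third record in both hierarchies. A query with at most one record in $S$ does not depend on the structure inside $S$. □

**Claim 3.** *Suppose a deterministic pipeline is about to start its last triplet stage, all answers so far agree with $H$, and no query so far is internal to the entity $S$ of $H$.*

*(i) If no equality stage follows, then $|S|=1$.*

*(ii) If an equality stage follows, $|S|\ge3$, and the triplet stage is answered according to $H$, then every pair in $S$ occurs in a triplet query internal to $S$.*

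*Proof.* If $|S|\ge2$, let $H'$ replace $S$ by one type over singleton entities. By Claim 2, $H'$ agrees with the answers so far. It also agrees with $H$ on all triplet queries, which proves (i).

For (ii), suppose the pair $x,y$ is missed. Obtain $H''$ from $H'$ by inserting the subtype $\{x,y\}$. Both hierarchies agree with all answers up to the end of the triplet stage, and they have the same entities. The pipeline therefore gives the same output on both, a contradiction. □

### A.1 Deterministic Pipelines

Fix a deterministic $w$-pipeline that asks at most $\rho B(H)$ queries on every $H$. If the answers so far agree with some $H$, they form a prefix of the run on $H$, so there are at most $\rho B(H)$ of them. Put
$$K=1000,\qquad q_i=2\cdot106^{\,i-1}t_i\,n .$$

We use the following *cutting step*. Suppose at least $s/2$ records are divided into at most $M$ cells. Cut each cell into groups of exactly $\lceil s/(4M)\rceil$ records. Fewer than $s/(4M)$ records are left over in each cell, so the groups cover at least $s/4$ records.

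**Lemma A.1.** *For each $i\le j$, the queries before the $i$-th triplet stage can be answered so that the following holds. The answers agree with a hierarchy $H_i$ that has a family of entities, called bags, of a common size $s_i$, and*

1. *no query so far is internal to a bag;*
2. *the bags contain $N_i\ge n/8^i$ records in total;*
3. $\rho B(H_i)\le q_i$;
4. $s_i\ge n\big/\prod_{h=h_0}^{i}(K^ht_h)$.

*Proof.* We use induction on $i$.

**Base case.** If $w$ starts with $\mathsf T$, let $H_1$ be a single entity and let it be the only bag.

Otherwise, answer `no` throughout the first stage. These answers agree with a binary hierarchy over singleton entities, so by Claim 1(ii) there are at most $2t_1n$ of them. At least $n/2$ records thus occur in at most $8t_1$ queries each. Greedy colouring divides these records into $8t_1+1$ cells, none containing a queried pair.

Apply the cutting step with $s=n$ and take the groups as bags. They cover at least $n/4$ records and have size at least $n/(36t_1)$. Let $H_1$ be a binary hierarchy whose entities are the bags and the remaining single records. Then $B(H_1)\le2nL$, and all four properties hold.

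**Triplet stage.** Assume the statement for some $i<j$, and write $q=q_i$ and $N=N_i$. Properties 2 and 3 give
$$N\le nL\le B(H_i)\le q,\qquad q/N\le16\cdot848^{\,i-1}t_i.\tag{2}$$
Answer the $i$-th triplet stage according to $H_i$. It has at most $q$ queries, and those internal to a bag return $\phi$. Join two records by a *red* edge if they occur together in such an internal query. The red degrees sum to at most $6q$.

**Equality stage.** Answer `no` to queries internal to a bag, and answer all others according to $H_i$. To bound the length of this stage, we exhibit a light hierarchy $G$ that agrees with these answers.

Colour the red graph greedily with $0,1,2,\dots$, so that each record's colour is at most its red degree. Replace each bag by a type whose children are its colour classes, and make each class a binary hierarchy over singleton entities. A triplet query internal to a bag has three different colours, so it returns $\phi$ in $G$. An equality query internal to a bag returns `no`. By Claim 2, all other answers agree with $G$ as well. Claim 1 and (2) give
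$$B(G)\le B(H_i)+6q+nL\le8q.$$
The stage therefore has at most $8\rho q$ queries. Regard those internal to a bag as *blue* edges. The blue degrees sum to at most $16\rho q$.

**New bags.** Let $\Delta=\lceil48q/N\rceil\le49q/N$. Call a record in a bag *quiet* if its red degree is at most $\Delta$ and its blue degree is at most $3\rho\Delta$. Each condition fails for at most $N/8$ records. Call a bag *good* if at least half of its records are quiet. The good bags contain at least $N/2$ records.

Give the quiet records, one at a time, labels
$$(\alpha,\beta)\in\{0,\dots,2\Delta\}\times\{1,\dots,3\rho\}$$
so that red neighbours differ in $\alpha$ and blue neighbours differ in $(\alpha,\beta)$. There are $M=3\rho(2\Delta+1)$ labels. Red neighbours exclude at most $3\rho\Delta$ of them and so do blue neighbours, so a label is always available. Then give each other record in a bag, one at a time, the least $\alpha\ge0$ not yet used by its red neighbours. This value is at most its red degree.

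In each good bag, the labels divide at least $s_i/2$ quiet records into at most $M$ cells. Apply the cutting step with $s=s_i$ and take the groups as the new bags. They contain no red or blue edge, which gives property 1. They cover at least $N/8$ records, which gives property 2. Their size is at least $s_i/(4M)$, and by (2),
$$4M\le36\rho\Delta\le1764\,\rho q/N\le28224\cdot848^{\,i-1}t_{i+1}\le K^{i+1}t_{i+1}.$$
This gives property 4.

**New hierarchy.** Obtain $H_{i+1}$ from $H_i$ by replacing each old bag with a type whose children are its classes of equal $\alpha$. Make each class a binary hierarchy whose entities are its new bags and its remaining single records. Red neighbours lie in different children of the new type, and blue neighbours lie in different entities. Together with Claim 2, this shows that $H_{i+1}$ agrees with all answers.

The coordinate $\beta$ is realized by binary types alone, which keeps the weight small. By Claim 1 and (2),
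$$B(H_{i+1})\le B(H_i)+(2\Delta N+6q)+nL\le q+104q+q=106q.$$
Since $q_{i+1}=106\rho q$, property 3 follows. □

*Proof of Theorem 5.2.* Apply Lemma A.1 with $i=j$. If $w$ ends with $\mathsf T$, Claim 3(i) gives $s_j=1$.

If $w$ ends with $\mathsf E$, answer the last triplet stage according to $H_j$. It has at most $q_j$ queries, each covering three pairs. If $s_j\ge3$, Claim 3(ii) gives $N_j(s_j-1)/2\le3q_j$. Since (2) also holds for $i=j$,
$$s_j\le7q_j/N_j\le112\cdot848^{\,j-1}t_j\le K^jt_j.$$
The bound $s_j\le K^jt_j$ also holds if $s_j\le2$.

Now substitute into property 4. As $K^ht_h=(K\rho)^hL$, we find that $n$ is at most the product (1) with $\rho$ replaced by $K\rho$. This product is $(K\rho)^aL^b$. □

### A.2 Randomized Pipelines

Fixing the coins of a pipeline gives a correct deterministic pipeline. It therefore suffices to bound the average cost of deterministic pipelines under a fixed distribution of hierarchies. All hard instances below have $B(H)\le2nL$.

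**Lemma A.2.** *A $\mathsf{TE}$-pipeline asks at least $\binom n2/3$ queries on a single entity. An $\mathsf{ET}$-pipeline asks at least $\binom n2$ queries on any binary hierarchy over singleton entities.*

*Proof.* The first statement is Claim 3(ii) with $S=V$. For the second, suppose the equality stage misses a pair. Its answers then agree with a hierarchy in which that pair is an entity, contrary to Claim 3(i). □

**Lemma A.3.** *Every $\mathsf{ETE}$-pipeline has cost $\Omega(n^{4/3})$ on some binary hierarchy.*

*Proof.* Give each record an independent uniform colour out of $\kappa=\lfloor n^{2/3}\rfloor$. Take a binary hierarchy whose entities are the nonempty colour classes. Let $Q$ be the number of queries in the first stage. An entity is *hit* if one of these queries is internal to it. The first query that hits an entity involves two records that have so far received only the answer `no`.

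Call a record *busy* once it has occurred in at least $\kappa/2$ queries. At most $4Q/\kappa$ records become busy, so at most $2Q/\kappa$ entities are first hit by a query on two busy records.

Now consider a query involving a record $x$ that is not busy and has received only `no`. Condition on the history and on the colours of all other records. The colour of $x$ is then uniform over at least $\kappa/2$ values, so the answer is `yes` with probability at most $2/\kappa$. Altogether, the expected number of hit entities is at most $4\,\mathbb E[Q]/\kappa$.

If $\mathbb E[Q]\ge\kappa^2/32$, we are done. Otherwise, by Markov's inequality, at most $\kappa/2$ entities are hit with probability at least $3/4$. By the Chernoff bound, all $\kappa$ classes have at least $n/(2\kappa)$ records with probability $1-o(1)$. When both events occur, Claim 3(ii) applies to at least $\kappa/2$ entities and forces $\Omega(\kappa(n/\kappa)^2)=\Omega(n^{4/3})$ triplet queries. □

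Together with Theorem 5.1, these lemmas give the first two lower bounds of Theorem 5.5. The bound $\Omega(1)$ follows as in Corollary 5.4.

### A.3 Unrestricted Strategies

**Lemma A.4.** $\mathrm{OPT}(H)\ge C(H)/24$.

*Proof.* Fix a deterministic strategy and assign the records to the leaves of $H$ uniformly at random. Fix two children $X,Y$ of a type. We show that the expected number of queries meeting both $X$ and $Y$ is at least $\min(|X|,|Y|)/8$. This suffices, because a query has at most three pairs of records and each pair meets at most one such pair of siblings.

Condition on the set $W$ of records assigned to $X\cup Y$ and on the positions of all other records. Let $N=|W|$. Call a query *useful* if it has at least two records in $W$. The answers to all other queries are fixed by the conditioning.

Every $x\in W$ occurs in a useful query. Otherwise, move $x$ into an entity on the other side, deleting empty nodes and dropping types with one child. Queries without $x$ are unaffected. The queries asked with $x$ have no other record in $W$, so they too are unaffected. The strategy would then give the same output on two different hierarchies.

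Before answering a useful query, reveal the positions of its unrevealed records of $W$, one at a time. Each is uniform among the remaining positions. All $N$ positions are eventually revealed, and they appear in uniformly random order. Group the revelations into $\lfloor N/2\rfloor$ consecutive pairs.

Consider a pair that begins when $g$ positions of $X$ and $g'$ positions of $Y$ remain, and let $\ell=g+g'\ge2$. There are two cases for the query containing its first record.

- The query has a previously revealed record of $W$. The new record falls on the opposite side with probability at least $\min(g,g')/\ell\ge gg'/(\ell(\ell-1))$.
- It has none. Then it also contains the second record of the pair, and the two fall on opposite sides with probability $2gg'/(\ell(\ell-1))$.

The expectation of $gg'/(\ell(\ell-1))$ is the probability that the pair's first position is in $X$ and its second is in $Y$. This equals $|X||Y|/(N(N-1))$. A query reveals the first record of at most two pairs. The expected number of queries meeting both sides is therefore at least
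$$\frac12\cdot\frac{N-1}{2}\cdot\frac{|X||Y|}{N(N-1)}=\frac{|X||Y|}{4N}\ge\frac{\min(|X|,|Y|)}8.\qquad□$$

## B QUERY COMPLEXITY

We analyze the auxiliary methods, then `Park`, and then the two randomized pipelines.

### B.1 Auxiliary Methods

**Claim 4.** *`Insert`$(x)$ produces $H_{U\cup\{x\}}$. It visits each node at most once, and its number of queries is at most $L$ plus its number of skips.*

*Proof.* In `IdentifyBranch`$(x,v)$, the records $y,y'$ lie in different children of $v$ in $H^*$. The answer is therefore $x$ exactly when $x\notin v$. It is $y'$ exactly when $x$ and $y$ lie in the same child. So the call correctly reports whether $x$ attaches at $v$, or else the edge at $v$ that leads to its place.

That place thus remains a node of $R$ or an edge with an endpoint in $R$. If no candidate lies across the reported edge, the place is that edge. Initially $|R|<n$, and each call removes $v$ and at least halves $R$, so there are at most $L$ calls. A call asks at most one query besides its skips. □

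**Claim 5.** *`Dedup`$(S,t)$ asks at most $2t|S|$ queries. Afterwards every entity has at most $\max(1,|S|/t)$ surviving records in $S$.*

*Proof.* In each scan, a record is compared with fewer than $t$ piles. There are at most $|S|/t$ removal steps, and each takes at most one record of any entity. An entity with more than $|S|/t$ records therefore has a pile at the end and is reduced to one record. □

**Claim 6.** *Let $v$ be a type of $H^*$. Consider a period in which nothing is parked at $v$ and `IdentifyBranch`$(x,v)$ is called at most once for each $x\in v$. At most $4c(v)$ skips occur at $v$ in this period.*

*Proof.* Calls for records outside $v$ skip nothing. The list entries at $v$ stand for distinct children of $v$ in $H^*$. For two such children $X$ and $Y$, records of $X$ skip $Y$ at most $|X|$ times. After such a call, $X$ precedes $Y$ until a call is made for a record of $Y$. So there are also at most $|Y|+1$ such skips, and hence at most $2\min(|X|,|Y|)$. Sum over ordered pairs. □

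### B.2 `Park`

Let $m_i$ be the value of $m$ during triplet stage $i$, so that $m_i=\max(1,n/\prod_{h=h_0}^it_h)$. Parking leaves a node with two children, so nodes never leave the tree. Between insertions, an open node has at most $t_i+1$ children, all of them leaves. No node is open after an equality stage. Each node is released at most once, so every stage terminates.

**Claim 7.** *All labels assigned by `Park` are correct. Whenever the worklist is empty, each open node holds all its surviving records.*

*Proof.* We use induction along the run. Suppose the worklist is empty, and let $x$ be a surviving record of an open node $v$. If $x$ is placed, it is a child of $v$. Otherwise it is parked at a node $v'$ that is open or an entity. The nodes $v$ and $v'$ intersect, so they are nested. Neither has an internal child, so they are equal.

The labels in lines 11 and 14 are correct because $v$ is the lowest common ancestor of the queried records. The children of a type lie in different entities, so line 13 discards no placed record.

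In line 7, a node with an internal child is certainly a type. It remains to show that an entity that is open in triplet stage $i$ has at most $m_i$ surviving records. For $i=1$ this is trivial or follows from Claim 5. For $i>1$, every node created in the stage lies inside a node treated by line 13 in the preceding equality stage. That node held all its surviving records, at most $m_{i-1}$ of them. By Claim 5, each of its entities now has at most $m_i$. □

*Proof of Theorem 5.3.* We first check correctness. If $w$ ends with $\mathsf T$, then $n\le\rho^aL^b$ and (1) give $m_j=1$, so line 7 leaves no node open in the last stage. If $w$ ends with $\mathsf E$, they give $m_j\le t_j$. Then nothing is parked in the last triplet stage, and the last equality stage puts nothing on the worklist.

In both cases, every node ends up labelled and every parked record sits at its own entity. Every entity has a placed record, so every type of $H^*$ appears in the tree. A leaf without an entity parent is the only surviving record of its entity. Lines 16–17 therefore return $H^*$.

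We now count queries.

*Skips at labelled types.* A record is inserted again only after being parked at some node $u$. At that moment $u$ was open and had no internal descendants. The new insertion visits only $u$ and its descendants, none of which was labelled during any earlier insertion of that record. So each record visits a given type at most once after it is labelled. By Claim 6, these skips number at most $4C(H^*)$.

*Other queries of an insertion.* Labelled entities are never visited, since they do not lie below any start node. Open nodes are disjoint, so a record causes skips in at most one of them. By Claim 4, an insertion in stage $i$ asks at most $L+t_i+1\le3t_i$ queries besides skips at labelled types.

*Work caused by parking.* Let $p>0$ records be parked at a type $v$. This happens in a single stage $i$, in $p/t_i$ disjoint groups. Each group meets $t_i$ different children of $v$. Two children $X,Y$ are both met by at most $\min(|X|,|Y|)$ groups. Since $t_i\ge2$,
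$$c(v)\ge\frac p{t_i}\binom{t_i}2\ge\frac{p\,t_i}4.\tag{3}$$
Releasing $v$ causes at most $p$ insertions, in stage $i$ or $i+1$. Apart from skips at labelled types, they cost at most $3\rho t_ip\le12\rho\,c(v)$. The node holds at most $p+t_i+1\le3p$ records, so line 13 costs at most $6\rho t_ip\le24\rho\,c(v)$.

Finally, line 2 and the first insertions add at most $5t_1n$ queries, and line 11 adds at most $n$. The total is at most
$$(36\rho+4)\,C(H^*)+(5\rho L+1)\,n\le40\rho B(H^*).\qquad□$$

Taking $\rho=2$ and a schedule with $a\ge L$ gives $\mathrm{OPT}(H)\le80B(H)$. With Lemma A.4, this proves Theorem 5.1.

### B.3 Randomized Pipelines

**Lemma B.1.** *`Park-R` is always correct and has cost $O(B(H^*))$.*

*Proof.* Triplets inside an entity return $\phi$, so the test labels only types. The modified line 13 leaves one record of each entity, which justifies $m=1$. Correctness follows as for `Park`. So does the bound $O(B(H^*))$ on all queries outside the tests and line 13.

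By Claim 7, a tested node $v$ holds all of its $s=|v|$ records. Its test takes at most $2s$ queries. Tested entities are disjoint and contribute at most $2n$ in total. For a tested type, (3) gives $s\le3p\le6c(v)$. The tests thus cost $O(B(H^*))$.

Line 13 costs at most $2s^2$ at a type $v$, and is reached only if the test missed $v$. Let the children of $v$ in $H^*$ have sizes $n_1,\dots,n_d$, and put $\pi=\sum_in_i^2/s^2$. A trial draws two distinct records of one child with probability $\pi-1/s$. One of $y,y'$ then lies outside that child, and the corresponding answer is not $\phi$. Given the history before the test, it therefore misses with probability at most
$$(1-\pi+1/s)^s\le e^{1-s\pi}\le\frac1{s\pi}.$$
By the Cauchy–Schwarz inequality, with sums over all ordered pairs $(i,k)$,
$$2c(v)+s=\sum\min(n_i,n_k)\ge\sum\frac{n_in_k}{n_i+n_k}\ge\frac{\big(\sum n_in_k\big)^2}{\sum n_in_k(n_i+n_k)}=\frac{s}{2\pi}.$$
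The expected cost of line 13 at $v$ is thus at most $2s/\pi\le4(2c(v)+s)\le32c(v)$. Sum over the types. □

**Lemma B.2.** *`Sample` is always correct and has cost $O(C(H^*)+n^{4/3})$.*

*Proof.* Correctness follows from Claim 4, since only known duplicates are discarded and every label is implied by the answers. The first stage has expected cost at most $\theta^2n^2=n^{4/3}$, and the last has cost at most $n$.

Each record is inserted once. By Claims 4 and 6, the triplet stage costs at most $nL+4C(H^*)$ plus the skips at entities. A witnessed entity causes no skips, and any other entity of size $s$ causes at most $s^2$. An entity of size $s$ fails to be witnessed with probability
$$(1-\theta)^s+s\theta(1-\theta)^{s-1}\le(1+s\theta)e^{1-s\theta}=O\big(1/(s\theta)\big).$$
It therefore causes $O(s/\theta)$ skips in expectation. The sum over all entities is $O(n/\theta)=O(n^{4/3})$. □

Every schedule other than $\mathsf{TE}$, $\mathsf{ET}$ and $\mathsf{ETE}$ contains $\mathsf{TET}$, and its other stages may be left empty. Lemmas B.1 and B.2, together with Theorem 5.3 for two stages, therefore give the upper bounds of Theorem 5.5. □
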